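# When Is Conditional Feature Screening Possible? A Characterization for Symmetric Convex Regularity Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional feature screening seeks the predictors that remain associated with a response once exposure variables are held fixed. With continuous exposures some regularity is indispensable, and this paper determines how much. We assume only that the conditional distribution functions of the response, as functions of the exposures, lie in a known bounded, symmetric, convex class containing the constant 1. The predictors and the law of the exposures are unrestricted. Signal strength is measured by a Cramér–von Mises index that vanishes exactly under conditional independence.

For $0<\tau\le1/2$, we prove that signals of order $n^{-\tau}$ can be surely screened among $p=\lceil\exp(n^{1-2\tau})\rceil$ predictors, retaining at most $\sqrt p$, **if and only if** the fat-shattering dimension of the class at scale $\delta$ is $O(\delta^{-1/\tau})$. No logarithmic factor is lost, and one bandwidth-free construction works for every class. We also find the minimax gap for ranking predictors, for every such class, up to logarithms. For the rank-invariant ball of Hardy–Krause variation, $c(\log n)^3/(\log\log n)^6$ arbitrarily dependent exposures can be adjusted for at no cost in rate.

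**Keywords:** Conditional feature screening; Conditional independence; Fat-shattering dimension; Balancing weights; Minimax rate

## 1 Introduction

Genomic and imaging studies often record far more predictors than subjects. Feature screening reduces such data by ranking the predictors one at a time. Fan and Lv (2008) introduced it for linear models, and Zhu, Li, Li and Zhu (2011) and Li, Zhong and Zhu (2012) gave model-free versions. Often the association of interest is conditional on exposures such as age or environment. Liu, Li and Wu (2014), Wen, Pan, Huang and Wang (2018) and Tong, Cai, Yang and Li (2023) treated this case by kernel smoothing. That approach requires every predictor to depend smoothly on the exposures.

Wang, Liu, Li and Li (2017) set a more ambitious goal. They sought a rank-invariant conditional procedure with no smoothing and no restriction on the predictors, detecting signals of size $n^{-\tau}$ when $\log p$ is nearly $n^{1-2\tau}$. Their index MC is the mean square of $F_{X,Y,Z}F_Z-F_{X,Z}F_{Y,Z}$. They extended it to several exposures, advising that their number be kept small.

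However, MC measures dependence given the event $Z\le z$, a restriction of the kind studied by Linton and Gozalo (2014). This differs from dependence given $Z=z$. For example, let $Z$ be uniform on $[0,1]$, and let $X,Y$ be conditionally independent Bernoulli$(Z)$ variables. At $x=y=0$ the difference above equals $z^4/12$, so MC is positive.

The difficulty is intrinsic. Without assumptions, no valid test of conditional independence has nontrivial power against continuous distributions (Shah and Peters, 2020). Even pointwise asymptotic validity excludes universal consistency (Sutherland, 2026). Various sufficient conditions are known, including Lipschitz conditions (Neykov, Balakrishnan and Wasserman, 2021) and equicontinuity of one conditional law (Boeken, Skapinakis, Genin and Mooij, 2026). We ask which condition is necessary and sufficient for the goal of Wang et al.

All $p$ screening problems share one response and one vector of exposures. We therefore constrain only the law of the response given the exposures, through a symmetric convex class $\mathcal F$. Let $\gamma_K$ be the largest amplitude at which $\mathcal F$ interpolates arbitrary values on some $K$ points. Our results are as follows.

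(a) Signals of order $n^{-\tau}$ in our index can be screened with $\log p\asymp n^{1-2\tau}$ if and only if $\gamma_K=O(K^{-\tau})$. When $\log p=o(n)$, every fixed signal size can be screened if and only if $\gamma_K\to0$.

(b) For every such class, $(\gamma_K)$ determines the minimax ranking gap up to powers of $\log n$.

(c) The condition $\gamma_K=O(K^{-1/2})$ is also necessary and sufficient for root-$n$ testing of conditional independence, and for root-$n$ estimation of a mean under an unknown missingness probability with overlap. It holds for some classes that are not Donsker.

(d) For the class generated by the orthants that define MC, our procedure uses only ranks. It keeps the rate $\sqrt{\log p/n}$ with nearly $(\log n)^3$ exposures. For fixed $p$, no procedure keeps this rate with $\exp(5\sqrt{\log n})$ exposures.

The procedure uses minimax balancing weights, as in Hirshberg, Maleki and Zubizarreta (2019), Kallus (2020) and Hirshberg and Wager (2021). These are the closest positive results. They give sufficient conditions through Hilbert space structure or Rademacher complexity. Our analysis instead sums margin bounds, in the spirit of Bartlett (1998), over all scales.

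Our lower bounds adapt the random-sign mixtures of Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). They also use moment matching, as in Wu and Yang (2019) and Zeng, Balakrishnan, Han and Kennedy (2024). Mou, Wainwright and Bartlett (2022) used fat-shattering in a lower bound with known propensities. To our knowledge, the equivalences in (a) and (c) are new.

Section 2 presents the index, the procedure and the main theorems. Section 3 treats examples, and Section 4 summarizes. All proofs are in the Appendix.

## 2 A balanced feature screening procedure

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $n\ge18$.

### 2.1 An Index for Conditional Independence

Let $X,Y$ be real random variables and let $\mathbf z=(Z_1,\dots,Z_m)$ take values in a Borel set $\mathcal Z\subseteq\mathbb R^m$. Write $F(y\mid\mathbf z)=P(Y\le y\mid\mathbf z)$. Inequalities between vectors are coordinatewise. Following Delgado and González Manteiga (2001), consider
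$$
\Lambda(x,y,\mathbf t)=E\big[I(X\le x,\ \mathbf z\le\mathbf t)\{I(Y\le y)-F(y\mid\mathbf z)\}\big].\tag{2.1}
$$

We evaluate $\Lambda$ at a random *anchor* $(\tilde X,\tilde Y,\tilde{\mathbf t})$. Let $J\subseteq\{1,\dots,m\}$ contain each index independently with probability $1/(m+1)$. Draw $\tilde X$, $\tilde Y$ and $\tilde t_j$, $j\in J$, independently from the marginal laws of $X$, $Y$ and $Z_j$. Put $\tilde t_j=\infty$ for $j\notin J$. Define
$$
w(Y,X\mid\mathbf z)=\{E\Lambda^2(\tilde X,\tilde Y,\tilde{\mathbf t})\}^{1/2}.\tag{2.2}
$$
Unlike MC, this is a root mean square. It is invariant under strictly increasing transformations of each variable.

**Proposition 2.1.** *$w(Y,X\mid\mathbf z)=0$ if and only if $X$ and $Y$ are independent given $\mathbf z$.*

Call a class $\mathcal F$ of Borel functions $\mathcal Z\to[-1,1]$ a *ball* if it is convex, $\mathcal F=-\mathcal F$, and $1\in\mathcal F$. For measurability, we also require a countable subclass whose restrictions to each finite set are dense in those of $\mathcal F$. Our regularity condition is the following, where $V\ge1$.

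**(C0)** For each $y$, $F(y\mid\cdot)$ agrees almost surely with a member of $V\mathcal F$.

To estimate $w$, take disjoint subsamples $I_1,I_2,I_3$ of size $n_0=\lfloor n/3\rfloor$ from a random sample of size $n$. For given $(x,\mathbf t)$, let $U_i=I(X_i\le x,\mathbf z_i\le\mathbf t)$. Choose $v\in[-8,8]^{I_2}$ to minimize
$$
\sup_{f\in\mathcal F}\frac1{n_0}\Big|\sum_{i\in I_1}U_if(\mathbf z_i)-\sum_{i\in I_2}v_if(\mathbf z_i)\Big|,\tag{2.3}
$$
taking the minimizer of least Euclidean norm. Set
$$
\hat\Lambda(x,y,\mathbf t)=\frac1{n_0}\Big\{\sum_{i\in I_1}U_iI(Y_i\le y)-\sum_{i\in I_2}v_iI(Y_i\le y)\Big\}.\tag{2.4}
$$
Generate $B=\lfloor n_0/6\rfloor$ anchors from $I_3$, using a fresh observation for each finite coordinate. Let $\hat w$ be the root mean square of $\hat\Lambda$ over these anchors. If $I_3$ runs out, set $\hat w=0$. The estimator needs neither a bandwidth nor the value of $V$.

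### 2.2 Sure Screening and Its Limits

For predictors $X_1,\dots,X_p$, write $w_k=w(Y,X_k\mid\mathbf z)$ and $\mathcal D=\{k:w_k>0\}$. We rank the predictors by $\hat w_k$. Define
$$
\gamma_K=\sup\Big\{\gamma\ge0:\ [-\gamma,\gamma]^K\subseteq\{(f(\mathbf z_i))_{i\le K}:f\in\mathcal F\}\text{ for some }\mathbf z_1,\dots,\mathbf z_K\Big\}.\tag{2.5}
$$
Then $1=\gamma_1\ge\gamma_2\ge\cdots$. By Lemma 5.1, this sequence is the inverse of the fat-shattering dimension (Alon, Ben-David, Cesa-Bianchi and Haussler, 1997). Put
$$
\kappa_n=\max_{K\le n}\frac{K\gamma_K}{n},\qquad
\Gamma_n=\frac1n\sum_{K=1}^n\gamma_K\log^2\frac{en}{K}.\tag{2.6}
$$

**Theorem 2.1. [Sure Screening and Ranking Consistency]** *Let $\mathcal F$ be a ball and assume (C0). For $u\ge1$, with probability at least $1-6e^{-u}$,*
$$
\max_{k\le p}|\hat w_k-w_k|\le\delta_n:=CV\Big(\Gamma_n+\sqrt{\frac{u+\log p}{n}}\Big).\tag{2.7}
$$
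*On this event, the following hold for any set $\mathcal A$ of predictors.*

*(a) If $\min_{k\in\mathcal A}w_k>2\delta_n$, then $\mathcal A\subseteq\{k:\hat w_k>\delta_n\}\subseteq\mathcal D$.*

*(b) If $\min_{k\in\mathcal A}w_k-\max_{k\notin\mathcal A}w_k>2\delta_n$, then $\min_{k\in\mathcal A}\hat w_k>\max_{k\notin\mathcal A}\hat w_k$.*

The premises of (a) and (b) correspond to conditions (C1) and (C2) of Wang et al. (2017).

For the converse, consider all procedures, possibly randomized, and all laws satisfying (C0) with $V=1$. Let $p\ge2$ and $1\le d\le\sqrt p$.

- The *screening boundary* $\rho^S(n,p,d)$ is the infimum of the $\rho>0$ for which some procedure returns at most $d$ predictors and includes $\mathcal D$ with probability at least $0.9$, whenever $|\mathcal D|\le d$ and $\min_{\mathcal D}w_k\ge\rho$.
- The *ranking boundary* $\rho^R(n,p)$ is the infimum of the $\rho>0$ for which some procedure, under every such law, correctly orders all pairs with $w_j-w_k\ge\rho$ with probability at least $0.9$.

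Keeping the top $d$ predictors shows that $\rho^S\le\rho^R$.

**Theorem 2.2. [Limits of Every Procedure]** *For every ball,*
$$
\rho^S(n,p,d)\ge c\sup_{K\ge1}\min\Big\{\gamma_K,\ \frac{\sqrt{\max(n,K)\log p}}{n}\Big\},\tag{2.8}
$$
$$
\rho^R(n,p)\ge c\,\kappa_{\lceil n\log n\rceil}.\tag{2.9}
$$

The bound (2.8) already holds for a binary response, binary predictors and exactly one active predictor. The two theorems give our main result.

**Theorem 2.3. [Characterization]** *Let $\mathcal F$ be a ball, and let $1\le d_n\le\sqrt{p_n}$.*

*(a) Let $\varepsilon_n>0$ be nonincreasing with $\sqrt n\,\varepsilon_n$ nondecreasing, for example $\varepsilon_n=n^{-\tau}$ with $0<\tau\le1/2$. For $p_n=\lceil\exp(n\varepsilon_n^2)\rceil$,*
$$
\rho^S(n,p_n,d_n)=O(\varepsilon_n)\iff\rho^R(n,p_n)=O(\varepsilon_n)\iff\gamma_n=O(\varepsilon_n).
$$

*(b) For any $p_n\ge2$ with $\log p_n=o(n)$,*
$$
\rho^S(n,p_n,d_n)\to0\iff\rho^R(n,p_n)\to0\iff\gamma_n\to0.
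$$

*(c) For $2\le p\le e^n$,*
$$
c\Big(\sqrt{\frac{\log p}{n}}+\frac{\kappa_n}{\log n}\Big)\le\rho^R(n,p)\le C\Big(\sqrt{\frac{\log p}{n}}+\kappa_n\log^3n\Big).
$$

*All the upper bounds are attained by $\hat w_k$.*

**Remark.** In (a), $\varepsilon_n\asymp\sqrt{\log p_n/n}$ is the boundary for screening with no exposure at all. Thus (a) says exactly when conditioning costs nothing in rate.

### 2.3 Some extensions

The case $\tau=1/2$ also settles two low-dimensional questions.

**Theorem 2.4. [Root-$n$ Inference]** *For a ball $\mathcal F$, the following are equivalent. The constant $A$ may depend on $\mathcal F$ but not on $n$.*

*(a) $\gamma_K=O(K^{-1/2})$.*

*(b) Under (C0) with $V=1$, there are tests of conditional independence with level $0.1$ and power at least $0.9$ whenever $w\ge An^{-1/2}$.*

*(c) From $n$ copies of $(\mathbf z,R,RY)$, one can estimate $EY$ within $An^{-1/2}$ with probability at least $0.9$, uniformly over the following model: $|Y|\le1$, $E(Y\mid\mathbf z)\in\mathcal F$, and $R\in\{0,1\}$ is independent of $Y$ given $\mathbf z$ with $P(R=1\mid\mathbf z)\ge1/4$.*

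## 3 Examples

### 3.1 Classical regularity conditions

**Example 1.** For the Hölder ball of order $s$ on $[0,1]^m$, $\gamma_K\asymp K^{-s/m}$. Disjoint bumps give the lower bound. For the upper bound, interpolation at amplitude $\gamma$ yields $2^K$ functions that are $2\gamma$-separated in supremum norm, while the entropy is $O(\gamma^{-m/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Hence root-$n$ inference under arbitrary exposure laws is possible exactly when $s\ge m/2$. The endpoint is included, although the Lipschitz ball on the square is not Donsker (Ajtai, Komlós and Tusnády, 1984).

**Example 2.** Let $\mathcal F$ consist of differences of coordinatewise nondecreasing Borel functions $[0,1]^m\to[0,1]$. For $m=1$, $\gamma_K\le C/K$. For $m\ge2$, values on an antichain are unconstrained, so $\gamma_K=1$. Monotonicity therefore gives the optimal rate with one exposure, and does not give uniform consistency with two.

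### 3.2 Rank-invariant screening with many exposures

The orthants underlying MC generate the ball
$$
\mathcal H_m=\Big\{\mathbf z\mapsto\int I(\mathbf z\le\mathbf t)\,\mu(d\mathbf t):\ \mu\text{ a signed measure on }(-\infty,\infty]^m,\ \|\mu\|\le1\Big\}
$$
on $\mathbb R^m$. This is the measure representation of bounded Hardy–Krause variation (Aistleitner and Dick, 2015), and it allows interactions of every order. For this ball, (2.3) is a linear program that depends only on ranks.

**Theorem 3.1. [Number of Exposures]** *Let $\mathcal F=\mathcal H_m$, where $m$ may depend on $n$, and let $2\le p\le e^n$.*

*(a) For every $m$, $\rho^R\le C\sqrt{(m+\log p)/n}$.*

*(b) If $m\le c(\log n)^3/(\log\log n)^6$, then $\rho^S\asymp\rho^R\asymp\sqrt{\log p/n}$, with absolute constants.*

*(c) If $m\ge\exp(5\sqrt{\log n})$, then $\sqrt n\,\rho^S\to\infty$, even for fixed $p$.*

*(d) If $n^a\le m\le n$ for a fixed $a>0$, then $\rho^R\ge c_a\sqrt{m/(n\log n)}$ for large $n$, where $c_a>0$ depends only on $a$.*

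The empirical process over orthants has worst-case size $\sqrt{m/n}$. A bound through that process would thus give (a) but not (b).

## 4 Summary

For symmetric convex assumptions on the response, we have shown that one sequence, $(\gamma_K)$, decides whether conditional screening with unrestricted predictors is consistent and whether it attains the unconditional rate. It also determines the ranking boundary up to logarithms.

Several questions remain. Our necessity results use convexity, and they do not determine $\rho^S$ for every pair $(n,p)$. Theorem 3.1 leaves a gap between parts (b) and (c). The linear program for $\mathcal H_m$ has polynomial size for fixed $m$, but we give no efficient algorithm for growing $m$. We have not optimized constants or studied the procedure numerically.

## 5 Appendix

We begin with five lemmas.

**Lemma 5.1.** *Fix $\mathbf z_1,\dots,\mathbf z_K$. Either of the following implies $\gamma_K\ge\gamma$.*

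*(a) Some finite $\mathcal G\subseteq\mathcal F$ has $\max_{f\in\mathcal G}\sum_iu_if(\mathbf z_i)\ge\gamma\|u\|_1$ for all $u\in\mathbb R^K$.*

*(b) There are levels $r_i$ such that each $\sigma\in\{\pm1\}^K$ has an $f_\sigma\in\mathcal F$ with $\sigma_i\{f_\sigma(\mathbf z_i)-r_i\}\ge\gamma$ for all $i$.*

**Proof.** In (a), the convex hull of the restrictions of $\mathcal G$ contains the cube, by separation. In (b), apply (a) to the functions $(f_\sigma-f_{-\sigma})/2$. ∎

A family $H\subseteq\{0,1,*\}^M$ *shatters* a set of coordinates if it realizes every binary pattern there. The next argument is due to Alon, Hanneke, Holzman and Moran (2021). We repeat it to obtain the dependence on $M/r$.

**Lemma 5.2.** *Let $1\le r\le M$, and suppose that $H$ shatters no set of size exceeding $r$. There is a family of at most $\exp\{2r\log^2(eM/r)\}$ binary vectors such that each $h\in H$ agrees with one of them wherever $h\ne*$.*

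**Proof.** Let $s(G)$ count the sets shattered by $G$, including the empty set when $G$ is nonempty. Let $G_{i,b}=\{h\in G:h_i=b\}$. A set shattered by $G_{i,0}$ or $G_{i,1}$ omits $i$. If both shatter it, then $G$ also shatters its union with $\{i\}$. Hence $s(G)\ge s(G_{i,0})+s(G_{i,1})$.

Given $h$, start with $G=H$ and scan $i=1,\dots,M$. Let $b$ maximize $s(G_{i,b})$, with ties resolved as $0$. If $h_i=1-b$, output $h_i$, record $i$, and replace $G$ by $G_{i,h_i}$. Otherwise output $b$.

Each record at least halves $s(G)$, and $h$ stays in $G$. So there are at most $L=r\log_2(eM/r)$ records, because $s(H)\le(eM/r)^r$. The recorded set determines the output. The number of outputs is therefore at most $\sum_{i\le L}\binom Mi\le(M/r)^Le^r$, which gives the bound. ∎

**Lemma 5.3.** *Let $\mathbf z_1,\dots,\mathbf z_n,\mathbf z_1',\dots,\mathbf z_n'$ be i.i.d., with any $n\ge1$, and let $u\ge1$. With probability at least $1-e^{-u}$, simultaneously for all $U\in[-1,1]^n$,*
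$$
\min_{v\in[-8,8]^n}\sup_{f\in\mathcal F}\Big|\sum_iU_if(\mathbf z_i)-\sum_iv_if(\mathbf z_i')\Big|\le C(n\Gamma_n+u).
$$

**Proof.** By symmetry and the minimax theorem, the left side equals $\sup_f\{\sum U_if(\mathbf z_i)-8\sum|f(\mathbf z_i')|\}$. It suffices to prove
$$
\sum_i|f(\mathbf z_i)|\le8\sum_i|f(\mathbf z_i')|+C(n\Gamma_n+u)\quad\text{for all }f\in\mathcal F.\tag{5.1}
$$
Fix the $2n$ points and swap each pair $(\mathbf z_i,\mathbf z_i')$ by an independent fair coin. This preserves the joint law.

For $j\ge1$, let $a_j=2^{-j}$ and $r_j=\#\{K\le2n:\gamma_K\ge a_j/2\}\ge1$. Each $f$ labels a point $1$ if $f>2a_j$, $0$ if $f\le a_j$, and $*$ otherwise. By Lemma 5.1(b), no set larger than $r_j$ is shattered. Lemma 5.2 gives a family $\mathcal S_j$ of index sets, not depending on the coins, such that every $f$ has an $S\in\mathcal S_j$ with $\{f>2a_j\}\subseteq S\subseteq\{f>a_j\}$. Moreover,
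$$
\log|\mathcal S_j|\le2\sum_{K\le r_j}\log^2(2en/K).
$$
Since $\sum_ja_jI(a_j\le2\gamma_K)\le4\gamma_K$ and $\gamma_K$ is nonincreasing,
$$
\sum_ja_j\log|\mathcal S_j|\le8\sum_{K\le2n}\gamma_K\log^2(2en/K)\le Cn\Gamma_n.\tag{5.2}
$$

For fixed $S$, let $N$ and $N'$ count its members in the first and second samples. A pair contributes to $N-2N'$ either a nonpositive constant, or $1$ and $-2$ with equal probabilities. As $e^{1/3}+e^{-2/3}<2$, we have $Ee^{(N-2N')/3}\le1$. A union bound shows that, with probability at least $1-e^{-u}$,
$$
N\le2N'+3(\log|\mathcal S_j|+u+j)\quad\text{for all }j\text{ and }S\in\mathcal S_j.
$$
For $x\le1$, we have $x_+\le2\sum_ja_jI(x>2a_j)$ and $\sum_ja_jI(x>a_j)\le2x_+$. Therefore
$$
\sum_if_+(\mathbf z_i)\le8\sum_if_+(\mathbf z_i')+6\sum_ja_j(\log|\mathcal S_j|+u+j).
$$
Add the same inequality for $-f$ and use (5.2) to obtain (5.1). ∎

**Lemma 5.4.** *For each integer $L\ge2$, there is a finitely supported signed measure $\nu$ on $[1,12L^2]$ that annihilates polynomials of degree at most $L$, with $\int x\,d|\nu|\le5$ and $\int x^{-1}d\nu\ge1/24$.*

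**Proof.** Let $x_j=3+9L^2\sin^2(j\pi/2L)\ge3+9j^2$ for $0\le j\le L$. Define
$$
\int\phi\,d\nu={\sum_j}''(-1)^j\Big\{\frac{\phi(1)}{x_j-1}-\frac{\phi(2)}{x_j-2}+\frac{\phi(x_j)}{(x_j-1)(x_j-2)}\Big\},
$$
where the first and last terms are halved. The braces contain the divided difference $\phi[1,2,x_j]$. For a polynomial of degree at most $L$, this is a cosine polynomial in $j\pi/L$ of degree below $L$, so the alternating sum vanishes.

For $\phi(x)=1/x$, the divided difference is $1/(2x_j)$, and the alternating sum is at least $\frac12(\frac16-\frac1{12})$. Finally, $\int x\,d|\nu|\le\sum_j4/(x_j-2)\le4(1+\pi^2/54)<5$. ∎

In the next lemma, part (b) adapts the reduction to low Hamming weight that Diakonikolas, Kane and Ren (2025) used for learning Boolean disjunctions. Part (c) uses the mixed-norm argument of Bohnenblust and Hille (1931).

**Lemma 5.5.** *For $\mathcal H_m$, the following hold.*

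*(a) $\gamma_K\le C\sqrt{m/K}$.*

*(b) $\gamma_K\le C/\sqrt K$ if $K$ is large and $m\le c(\log K)^3/(\log\log K)^6$.*

*(c) $\gamma_K\ge4^{-L}\sqrt{q/(2K)}$ for positive integers $L,q$ with $Lq\le m$ and $q\le K\le q^L$.*

**Proof.** If $\mathbf z_1,\dots,\mathbf z_K$ admit interpolation at amplitude $\gamma$, then
$$
\gamma\|u\|_1\le\max_{\mathbf t}\Big|\sum_iu_iI(\mathbf z_i\le\mathbf t)\Big|\quad\text{for all }u\in\mathbb R^K.\tag{5.3}
$$

(a) Take $u$ to be random signs. Orthants have VC dimension $m$, so the right side has mean at most $C\sqrt{mK}$, by the standard chaining bound for VC classes.

(b) Put $\ell=\log K$ and $\eta=\ell^{-2}$, and note that $m\le\ell^3$. Let $P$ be uniform on the $K$ points. We construct a subspace of $L^2(P)$ of dimension at most $K/2$ that is within $3\eta$ of every orthant indicator.

*Step 1: discretization.* In each coordinate choose at most $q=\lceil m/\eta^2\rceil+2$ thresholds, including $\infty$, that approximate every value of the marginal distribution function within $\eta^2/m$. Every orthant indicator is then within $\eta$ of a grid orthant indicator in $L^2(P)$. Rounding points upward to the grid, we may take points and thresholds in $\{1,\dots,q\}^m$.

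*Step 2: a short list of lower corners.* Let $e(\mathbf z,\mathbf s)=\#\{j:z_j>s_j\}$, $b=\lceil m^{2/3}\rceil+1$ and $r=\lceil2m/b\rceil$. For $\mathbf s,\mathbf t\in\{0,\dots,q\}^m$, put
$$
E_{\mathbf s,\mathbf t}=\{\mathbf z:\mathbf z\le\mathbf t,\ e(\mathbf z,\mathbf s)>b\}.
$$
Random sampling and a union bound give a set $W$ of at most $2m\eta^{-2}\log(q+1)+1\le\ell^C$ points that meets every $E_{\mathbf s,\mathbf t}$ of mass exceeding $\eta^2$.

Fix $\mathbf t$. From any nonempty subset of $W\cap\{\mathbf z\le\mathbf t\}$, draw $r$ points independently and uniformly, and take their coordinatewise maximum. By exchangeability, a further draw exceeds this maximum in at most $m/(r+1)\le b/2$ coordinates on average. Hence, for some choice of the $r$ points, at most half of the subset exceeds it in more than $b$ coordinates.

Start with all of $W\cap\{\mathbf z\le\mathbf t\}$ and repeat on the exceptional points. None remains after $\lfloor\log_2|W|\rfloor+1$ rounds. Let $\mathbf s\le\mathbf t$ be the maximum of all chosen points, or $\mathbf 0$ if there are none. Then $E_{\mathbf s,\mathbf t}$ misses $W$, so $P(E_{\mathbf s,\mathbf t})\le\eta^2$. As $\mathbf t$ varies, $\mathbf s$ takes at most $\exp(Cr\log^2\ell)$ values.

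*Step 3: polynomial approximation.* A rescaled Chebyshev polynomial $Q$ of degree $D=\lceil\sqrt b\log(2/\eta)\rceil$ has $Q(0)=1$ and $|Q|\le\eta$ on $[1,b]$. Since $e(\mathbf z,\mathbf t)\le e(\mathbf z,\mathbf s)$, the function
$$
I\{e(\mathbf z,\mathbf s)\le b\}\,Q\{e(\mathbf z,\mathbf t)\}
$$
is within $2\eta$ of $I(\mathbf z\le\mathbf t)$ in $L^2(P)$. Its second factor is a linear combination of products of at most $D$ indicators $I(z_j>a)$. All these approximants therefore lie in a space of dimension at most
$$
\exp(Cr\log^2\ell)\,(mq+1)^D\le\exp(Cm^{1/3}\log^2\ell)\le K/2,
$$
provided $c$ is small enough.

*Step 4: conclusion.* Let $\Pi$ project $\mathbb R^K$ onto the orthogonal complement of this space, and let $u\sim N(0,\Pi)$. Then $E\|u\|_1\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge K/3$. The right side of (5.3) is the largest absolute value among at most $(K+1)^m$ centered Gaussians, each of variance at most $9\eta^2K$. Its mean is at most $C\eta\sqrt{Km\ell}\le C\sqrt K$. This proves (b).

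(c) Choose $q_1=q$ and $q_2,\dots,q_L\le q$ with $K\le K':=\prod_lq_l\le2K$. Represent $i\in\prod_l\{1,\dots,q_l\}$ by the binary vector with ones at the coordinates $(l,i_l)$. Every product set of indices is the trace of an orthant. Thus $i\mapsto2^{-L}\prod_l\sigma_l(i_l)$ is realized in $\mathcal H_m$ for all sign vectors $\sigma_l$.

Given $u$, draw $\sigma_2,\dots,\sigma_L$ at random and let $S_a=\sum_{i:i_1=a}u_i\prod_{l\ge2}\sigma_l(i_l)$. The fourth-moment bound for Rademacher sums, iterated using Minkowski's inequality, gives $ES_a^4\le3^{L-1}(ES_a^2)^2$. By Hölder's inequality, $E|S_a|\ge3^{-(L-1)/2}(ES_a^2)^{1/2}$. Optimizing $\sigma_1$ and applying Cauchy–Schwarz,
$$
\max_\sigma\sum_iu_i\prod_l\sigma_l(i_l)\ge\sum_aE|S_a|\ge3^{-(L-1)/2}\sqrt{q/K'}\,\|u\|_1.
$$
Lemma 5.1(a) and $\gamma_K\ge\gamma_{K'}$ finish the proof. ∎

### Proof of Proposition 2.1

The function $\Lambda$ is the difference between two distribution functions. One belongs to the law of $(X,Y,\mathbf z)$. The other belongs to the conditionally independent law with the same $(X,\mathbf z)$ and $(Y,\mathbf z)$ margins. So $\Lambda\equiv0$ is equivalent to conditional independence.

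Suppose $w=0$, and let $G_1,\dots,G_{m+2}$ be the marginal distribution functions. Since $J=\{1,\dots,m\}$ has positive probability, $\Lambda=0$ almost everywhere under their product. Also,
$$
|\Lambda(a)-\Lambda(a')|\le2\sum_j|G_j(a_j)-G_j(a_j')|.
$$
If some $G_j(a_j)=0$, then $\Lambda(a)=0$. Otherwise each set $\{s:G_j(a_j)-\epsilon<G_j(s)\le G_j(a_j)\}$ has positive $G_j$-measure. Hence $|\Lambda(a)|\le2(m+2)\epsilon$ for all $\epsilon>0$. ∎

### Proof of Theorem 2.1

Since $|\hat\Lambda|\le9$, the bound is trivial for $u>2B$ if $C$ is large. Assume $u\le2B$. The total number of finite exposure coordinates in the anchors is binomial with mean at most $B$. It exceeds $4B$ with probability at most $e^{-2B}\le e^{-u}$. At this cost we may treat $I_3$ as unlimited. For each predictor the anchors are then i.i.d. and independent of $I_1,I_2$.

Fix a predictor and an anchor. Write $g=F(y\mid\cdot)$ and $e_i=I(Y_i\le y)-g(\mathbf z_i)$. Then
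$$
\hat\Lambda-\Lambda=\frac1{n_0}\Big\{\sum_{I_1}U_ig(\mathbf z_i)-\sum_{I_2}v_ig(\mathbf z_i)\Big\}+\xi,\qquad
\xi=\frac1{n_0}\sum_{I_1}(U_ie_i-\Lambda)-\frac1{n_0}\sum_{I_2}v_ie_i.
$$
By (C0), Lemma 5.3 and $n_0\Gamma_{n_0}\le n\Gamma_n$, the first term is at most $CV(\Gamma_n+u/n)$ in absolute value. This holds for all predictors and anchors on one event of probability at least $1-e^{-u}$.

The weights do not use the responses in $I_2$. Hoeffding's inequality, applied conditionally for the second sum, gives $E\exp(cn\xi^2)\le2$. By Jensen's inequality, the same holds with $\xi^2$ replaced by its average over the anchors. So the root mean square of $\xi$ is at most $C\sqrt{s/n}$ with probability at least $1-2e^{-s}$.

Let $\tilde w$ be the root mean square of $\Lambda$ over the anchors. As $0\le\Lambda^2\le1$, Bernstein's inequality gives $|\tilde w^2-w^2|\le w\sqrt{2s/B}+s/B$ with probability at least $1-2e^{-s}$. This implies $|\tilde w-w|\le C\sqrt{s/B}$.

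Take $s=u+\log p$ and use the triangle inequality and a union bound. This proves (2.7), from which (a) and (b) are immediate. ∎

### Proof of Theorem 2.2

All responses and predictors below take values $\pm1$, and equal $-1$ with probability at least $1/4$. Write $\psi(\mathbf z)=\operatorname{Cov}(X,Y\mid\mathbf z)$. Then $\Lambda(-1,-1,\mathbf t)=\frac14E\{\psi(\mathbf z)I(\mathbf z\le\mathbf t)\}$, and $\Lambda$ vanishes at the other anchors. Since $P(J=\emptyset)\ge1/e$,
$$
\frac{|E\psi(\mathbf z)|}{27}\le w\le\Big[E_{\tilde{\mathbf t}}\big(E_{\mathbf z}\{\psi(\mathbf z)I(\mathbf z\le\tilde{\mathbf t})\}\big)^2\Big]^{1/2}.\tag{5.4}
$$
If $E(Y\mid\mathbf z)=f\in\mathcal F$, then (C0) holds with $V=1$, because $0$, $1$ and $(1-f)/2$ belong to $\mathcal F$.

*Proof of (2.8).* Fix $K$ with $\gamma_K>0$, and let $\gamma$ be one quarter of the minimum in (2.8). Let $\mathbf z$ be uniform on $K$ points that admit interpolation at amplitude $\gamma$. Draw independent fair signs $\sigma_{ji}$, for $j\le p$ and $i\le K$.

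Under $Q_\sigma$, given the $i$th point, all variables are independent, $Y$ has mean zero, and $X_j$ has mean $\sigma_{ji}/2$. The law $P_{k,\sigma}$ changes only the joint conditional law of $(X_k,Y)$, to
$$
P(X_k=a,Y=b\mid\mathbf z_i)=\tfrac14(1+a\sigma_{ki}/2+b\gamma\sigma_{ki}).
$$
Here $E(Y\mid\mathbf z_i)=\gamma\sigma_{ki}$, so (C0) holds. The conditional covariance is $-\gamma/2$. Thus $\mathcal D=\{k\}$ and $w_k\ge\gamma/54$.

Let $\bar Q$ and $\bar P_k$ be the laws of the sample, averaged over $\sigma$. Given the exposures, both factorize over the $K$ points. They agree at any point observed only once, since the signs average out.

For fixed signs, one observation has Kullback–Leibler divergence at most $2\gamma^2$, by the $\chi^2$ bound. By convexity, a point observed $r\ge2$ times contributes at most $2r\gamma^2$. The expected number of observations that share their point with another is at most $n^2/\max(n,K)$. Therefore
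$$
\mathrm{KL}(\bar P_k\|\bar Q)\le\frac{2\gamma^2n^2}{\max(n,K)}\le\frac{\log p}{8}.\tag{5.5}
$$

A procedure retaining at most $d$ predictors retains some $k$ with $\bar Q$-probability at most $d/p\le1/2$. If it retained this $k$ with $\bar P_k$-probability at least $0.9$, data processing would give
$$
\mathrm{KL}(\bar P_k\|\bar Q)\ge0.9\log(p/d)-0.33\ge0.4\log(p/d)\ge0.2\log p.
$$
This contradicts (5.5), so $\rho^S\ge\gamma/54$.

*Proof of (2.9).* Put $N=\lceil n\log n\rceil$ and fix $K\le N$ with $\gamma_K>0$. We show that $\rho^R\ge cK\gamma_K/N$. Since (2.8) gives $\rho^R\ge c/\sqrt n$, we may assume that $n$ and $K$ exceed a large constant.

Let $\gamma=\gamma_K/4$, $L=\lceil3\log n\rceil$ and $\lambda=1/(400L)$. Take $\nu$ from Lemma 5.4. Complete $\nu_\pm/5$ to probability measures $\pi_\pm$ by adding an atom at zero. The two atoms have equal mass, and both means are at most 1. Set
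$$
\theta=E_{\pi_-}(1/x\mid x>0)\in(0,1],\qquad\zeta(x)=(\theta-1/x)I(x>0).
$$
Then $|\zeta|\le1$, $E_{\pi_-}\zeta=0$ and $E_{\pi_+}\zeta\le-1/120$.

From $K$ interpolation points, select one point $\mathbf z_0$ and two further disjoint groups $G_1,G_2$ of size $h=\lfloor(K-1)/2\rfloor$. Under hypothesis $H_1$, draw independent $x_i\sim\pi_+$ on $G_1$ and $x_i\sim\pi_-$ on $G_2$. Under $H_2$, exchange the priors. Draw independent fair signs $\sigma_i$.

Consider a Poisson sample in which, for $i\in G_k$, the outcome $(\mathbf z,X_k,Y)=(\mathbf z_i,a,b)$ has intensity
$$
\frac\lambda4\Big(x_i+\frac{a\sigma_i}2+b\gamma\sigma_i+\frac{ab\gamma\theta}2\Big)I(x_i>0)\ge0.\tag{5.6}
$$
Give $\mathbf z_0$ intensity $2n$. All unspecified variables are independent fair signs. Dividing by the total intensity $T=2n+\lambda\sum x_i$ defines a law $P$. It satisfies (C0), because $|E(Y\mid\mathbf z)|\le\gamma$ on its support.

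For $i\in G_k$, the mass of $\mathbf z_i$ times the conditional covariance of $X_k$ and $Y$ there is $\lambda\gamma\zeta(x_i)/(2T)$. Under $H_1$, each of the following has prior probability at least $0.99$.

- $T\le3n$. This follows from Markov's inequality and $\lambda K\le n/400$.
- $w_1\ge c\lambda\gamma h/T$. This follows from Hoeffding's inequality and (5.4).
- $w_2\le C\lambda\gamma\sqrt{h\log h}/T$. Given $J$, the anchors cut out at most $(h+1)^{|J|}$ subsets of $G_2$. The largest squared sum of $\zeta(x_i)$ over these subsets has mean at most $Ch\{1+|J|\log(h+1)\}$. Now use $E|J|\le1$, (5.4) and Markov's inequality.

Hence $w_1-w_2\ge cK\gamma_K/N$ with prior probability at least $0.97$. Under $H_2$, the same holds for $w_2-w_1$.

The Poisson sample contains at least $n$ independent observations from $P$ with probability at least $0.99$. A ranking procedure valid at this gap would therefore distinguish $H_1$ from $H_2$ with both errors below $0.15$.

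To see that this is impossible, fix $\sigma_i$. Let $q_x$ be the probability vector of the four Poisson counts in (5.6) for $x_i=x\ge1$. Its formula extends to an entire $\ell^1$-valued function of $x$, with
$$
\|q_x\|_1\le e^{\lambda(2|x|+1)}\le e^{0.36L}\quad\text{for }|x|\le48L^2.
$$
By Cauchy's estimate, its Taylor remainder after degree $L$ has norm at most $e^{0.36L}4^{-L}\le e^{-L}$ on $[1,12L^2]$. Since $\pi_+-\pi_-=\nu/5$ annihilates the Taylor polynomial, the two mixtures at one point differ by at most $e^{-L}$ in total variation. The full experiments differ by at most $Ke^{-L}\le Nn^{-3}<0.1$, a contradiction. ∎

### Proof of Theorem 2.3

Theorem 2.1 with $u=5$ gives
$$
\rho^S\le\rho^R\le C\big(\Gamma_n+\sqrt{\log p/n}\big).\tag{5.7}
$$

(a) Suppose $\gamma_K\le A\varepsilon_K$ for all $K$. For $K\le n$, we have $\varepsilon_K\le\varepsilon_n\sqrt{n/K}$. Hence
$$
\Gamma_n\le A\varepsilon_n\int_0^1x^{-1/2}\log^2(e/x)\,dx\le CA\varepsilon_n,\tag{5.8}
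$$
and both boundaries are $O(\varepsilon_n)$.

Conversely, suppose $\rho^S\le A\varepsilon_n$ for large $n$. Taking $K=Mn$ in (2.8) gives
$$
c\min(\gamma_{Mn},\sqrt M\,\varepsilon_n)\le A\varepsilon_n.\tag{5.9}
$$
Fix an integer $M>(A/c)^2$. Then $\gamma_{Mn}\le(A/c)\varepsilon_n$. For large $K$, take $n=\lfloor K/M\rfloor$ to obtain $\gamma_K\le(A/c)\sqrt{2M}\,\varepsilon_K$.

(b) If $\gamma_K\to0$, then $\Gamma_n\to0$ by dominated convergence, and (5.7) applies. For the converse, take $K=n^2$ in (2.8).

(c) From $\gamma_K\le n\kappa_n/K$ we get $\Gamma_n\le\kappa_n\log^3(en)$. For the lower bound, use (2.8) with $K=1$, and (2.9) with $\kappa_N\ge n\kappa_n/N$. ∎

### Proof of Theorem 2.4

*(a) implies (b).* By (5.8), $\Gamma_n=O(n^{-1/2})$. Reject when $\hat w>\delta_n$, with $p=1$ and $u=5$ in Theorem 2.1.

*(b) implies (a).* Use $\bar P_1$ and $\bar Q$ above with one predictor, $K=Mn$ and $\gamma=\frac14\min(\gamma_K,\sqrt{M/n})$. Every $Q_\sigma$ satisfies the null hypothesis. The divergence is at most $1/8$, whereas level $0.1$ and power $0.9$ require divergence greater than 1. Thus $\gamma/54\le An^{-1/2}$. Conclude as after (5.9).

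*(a) implies (c).* Take disjoint subsamples $I_1,I_2$ of sizes $n_0=\lfloor n/9\rfloor$ and $8n_0$. Minimize (2.3) with $U_i=1$, subject also to $v_i=0$ when $R_i=0$. Estimate $EY$ by $n_0^{-1}\sum_{I_2}v_iY_i$.

For the analysis only, keep each respondent in $I_2$ with probability $1/\{4P(R=1\mid\mathbf z_i)\}$. Each unit is then kept with probability $1/4$, independently of its exposure. Except with probability $e^{-cn}$, at least $n_0$ units are kept. Applying Lemma 5.3 to the first $n_0$ of them bounds the minimum in (2.3) by $C(\Gamma_n+u/n)$. The two remaining errors are bounded by Hoeffding's inequality, as in Theorem 2.1.

*(c) implies (a).* Take $\mathbf z$ uniform on $K=Mn$ interpolation points, with $\gamma=\frac14\min(\gamma_K,\sqrt{M/n})$. Let $Y=\pm1$ and $P(R=1\mid\mathbf z_i)=(2+\sigma_i)/4$, with fair signs $\sigma_i$. Compare the regressions $0$ and $\gamma(2\sigma_i-1)/3$.

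Since $E\{(2+\sigma_i)(2\sigma_i-1)\}=0$, points observed once have the same law under both mixtures. The argument for (5.5) bounds the divergence by $1/8$, and hence the total variation by $1/4$. In the first case $EY=0$. In the second, $EY\le-\gamma/6$ with prior probability tending to one. Thus $An^{-1/2}\ge\gamma/12$ for large $n$, and we conclude as after (5.9). ∎

### Proof of Theorem 3.1

(a) Combine Lemma 5.5(a), (5.7) and the calculation in (5.8).

(b) We may assume that $n$ is large. After decreasing $c$, Lemma 5.5(b) applies to all $K$ with $\sqrt n\le K\le n$. These terms contribute at most $Cn^{-1/2}$ to $\Gamma_n$. By Lemma 5.5(a), the other terms contribute at most $C\sqrt m\,n^{-3/4}\log^2(en)\le Cn^{-1/2}$. Now use (5.7), and (2.8) with $K=1$.

(c) Let $L=\lceil\sqrt{\log n}\rceil$ and $q=\lceil\exp(4\sqrt{\log n})\rceil$. Then $A_n=4^{-L}\sqrt{q/2}\to\infty$. For $K=\lceil nA_n\rceil$ and large $n$, we have $Lq\le m$ and $q\le K\le q^L$. Lemma 5.5(c) gives $\gamma_K\ge A_n/\sqrt K$, so (2.8) gives $\rho^S\ge c\sqrt{A_n/n}$.

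(d) Take $L=\lceil3/a\rceil$, $q=\lfloor m/L\rfloor$ and $K=\lceil n\log n\rceil$ in Lemma 5.5(c). Apply (2.9) and $\kappa_K\ge\gamma_K$. ∎
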